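\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\be}{\mathbf{e}}
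\newcommand{\DA}{\mathsf{DA}}
\newcommand{\CDA}{\mathsf{CDA}}
\newcommand{\PDA}{\mathsf{PDA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diam}{diam}

\title{Online Convex Optimization with Heavy Tails beyond the Ball:\\ Gaussian Regret, Its Computational Price,\\ and the Optimality of Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known regret bounds for Online Convex Optimization with heavy-tailed gradients typically see the domain only through its diameter. Under Gaussian noise one can do much better, because the cost of noise is governed by the Gaussian width of the domain. We determine when this improvement survives heavy tails. Statistically, it does on every convex domain. If the noise only has covariance at most $\Sigma$, the minimax high-probability regret equals that under $N(0,\Sigma)$ noise up to a universal constant, once the horizon is polynomially large. Our bound contains a horizon-free term linear in the dimension $d$, and a construction from Reed--Muller codes shows that its exponent cannot be lowered. Computationally, the improvement does not survive. With $Q$ calls to an optimization oracle for the domain, the worst-case regret exceeds the Gaussian one by a factor $(d/\log Q)^{1/4}$, up to logarithms. With polynomially many calls, gradient clipping plus a random perturbation is optimal up to logarithms, whereas unclipped Dual Averaging can lose nearly $\sqrt d$ whatever its regularizer. We also treat noise with only directional $p$-th moments, $p\in(1,2]$, and give applications to convex and nonconvex optimization.
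\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner picks $x_t$ from a convex set $\X\subset\R^d$ and then suffers a convex loss $\ell_t(x_t)$. After $T$ rounds it is judged by the regret
\[
\reg_T(x)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big),\qquad \reg_T\triangleq\sup_{x\in\X}\reg_T(x).
\]
We study the case where the only feedback is a subgradient corrupted by heavy-tailed noise $\epsilon_t$.

Suppose the losses are $G$-Lipschitz, $\X$ has diameter $D$, and $\E\|\epsilon_t\|^p\le\bar\sigma^p$. Liu \cite{Liu25} proved that Online Gradient Descent, Dual Averaging ($\DA$) and AdaGrad then have expected regret $O(GD\sqrt T+\bar\sigma DT^{1/p})$, which is optimal in these parameters. Related results cover stochastic optimization \cite{FHL25,Liu26} and dynamic regret \cite{Agg26}. Together they suggest that, in expectation, heavy tails call for no special treatment.

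That conclusion depends on measuring the noise by its norm and the domain by its diameter. Suppose instead that we know the noise has covariance at most $\sigma^2I$. The noise term above becomes $\sigma D\sqrt{dT}$. If the noise is Gaussian, a perturbed leader method \cite{ALST14} reduces this term to $\sigma w(\X)\sqrt T$, where $w(\X)$ is the Gaussian width. The two agree on a Euclidean ball but can be far apart elsewhere. On the $\ell_1$ ball they are of order $\sqrt d$ and $\sqrt{\log d}$, in units of $\sigma\sqrt T$. On the nuclear-norm ball of $m\times m$ matrices they are of order $m$ and $\sqrt m$. This raises the following question:
\begin{center}
\textit{On a general convex set, are heavy tails harder than Gaussian noise,\\ and which algorithms can avoid the difference?}
\end{center}

\subsection{Contributions}

Our answer has two sides:
\begin{center}
\textit{Under a covariance bound, heavy tails are statistically free on every convex set, but realizing this\\ can take exponential time. Among oracle-efficient methods, clipping is essentially the best possible.}
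\end{center}
Write $q=p/(p-1)$. The statistical results are as follows.
\begin{itemize}
\item For every domain, every symmetric convex set of admissible subgradients, and all noise with conditional covariance at most $\Sigma$, one learner has, with probability $1-\delta$,
\[
\reg_T\lesssim \V_T+\sqrt T\Big(w(\Sigma^{1/2}\X)+\diam(\Sigma^{1/2}\X)\sqrt{\log(3/\delta)}\Big)+B\big(d+\log(3/\delta)\big).
\]
Here $\V_T$ is, within a factor $2$, the minimax regret without noise, and $B$ is the range of one linearized loss. For $p<2$ the width is replaced by Talagrand's $\gamma_q$ functional (Theorem \ref{thm:upper}).
\item For large $T$, Gaussian noise forces the same regret on every domain. For $p<2$ and isotropic moment bounds, our result is tight on every domain within a factor $\log(2d)$ (Theorem \ref{thm:lower}).
\item The term $Bd$ cannot be replaced by $Bd^{1-\beta}$ for any $\beta>0$ (Theorem \ref{thm:burn}).
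\end{itemize}
For the computational results, let every one-dimensional marginal of the noise have $p$-th moment at most $\sigma^p$, and let $w(\X)\le D\sqrt\kappa$ with $1\le\kappa\le d$. The table gives the noise term in units of $\sigma DT^{1/p}$, omitting logarithms and constants that depend on $p$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcll}
\hline
Method & Noise term & Upper bound & Lower bound\\
\hline
Unclipped $\DA$, best regularizer & $\sqrt d$ & \cite{Liu25} & Theorem \ref{thm:DA}\\
Best oracle-efficient learner & $(\kappa d)^{1/(2q)}$ & Theorem \ref{thm:clip} (clipping) & Theorem \ref{thm:oracle}\\
Best learner & at most $\kappa^{1/q}$ & Theorem \ref{thm:upper} & Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
For $p=2$, Theorem \ref{thm:tradeoff} completes the trade-off between the last two rows.

\subsection{Discussion on Heavy-Tailed Optimization}

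Zhang and Cutkosky \cite{ZC22} gave high-probability regret bounds under norm moments. Directional moments were used by Das et al.\ \cite{Das24} and Liu \cite{Liu25b} to sharpen the analysis of clipped SGD. In the units of our table, the in-expectation rate of \cite{Liu25b} is $d^{1/q}$. Zhang et al.\ \cite{Zha26} proved an online inequality on Euclidean balls whose confidence term depends on the directional moment. These bounds depend on a Euclidean radius and not on the shape of $\X$, and we claim no improvement for the ball. For the simplex with coordinatewise moments, Shibukawa and Ito \cite{SI26} found the minimax rate $T^{1/p}(\log d)^{1/q}$. We know of no earlier Gaussian-width regret bound for general domains under heavy tails, and of no earlier oracle separation between light and heavy tails.

\subsection{Discussion on Mean Estimation and Chaining}

Lugosi and Mendelson \cite{LM19} and Depersin and Lecu\'e \cite{DL22} estimate a heavy-tailed mean in a general norm. Their heavy-tailed upper bounds involve a Rademacher average of the sample, which can be much larger than the Gaussian width. The width is a lower bound for estimation \cite{DL22}.

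The closest work to Theorem \ref{thm:upper} is that of Bartl and Mendelson \cite{BM25}. They reach the Gaussian width for uniform mean estimation from i.i.d.\ data by applying a robust estimator to each link of a generic chain. We borrow this idea; truncating links goes back at least to Ossiander \cite{Oss87}. Our difficulty is that the mean changes adversarially in every round and may be far larger than the noise. Online chaining \cite{CL99}, applied directly, would charge this signal to the chain as well. We separate signal from noise with a potential of the kind used in \cite{RSS12,RST15}.

\section{Preliminary}

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm, $\B^d(r)$ is the centered ball of radius $r$, and $\Pi_\X$ is the Euclidean projection. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We put $\clip_\tau(y)=y\min\{1,\tau/\|y\|\}$, for scalars as well as vectors. $Z$ is a standard Gaussian vector, $h(\theta)=\max_{x\in\X}\ip{\theta}{x}$, and $w(\X)=\E h(Z)$.

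\begin{assumption}\label{ass}
The learner knows $T$ and the objects $\X,\G,p,\nn$ below.
\begin{itemize}
\item $\X\subset\R^d$ is compact and convex with at least two points. $\G\subset\R^d$ is compact, convex and symmetric, with nonempty interior.
\item Knowing the past and $x_t$, the environment picks a convex $\ell_t$ and some $\nabla_t\in\partial\ell_t(x_t)\cap\G$. We write $\E_t$ for expectation conditional on everything up to and including this choice.
\item The learner observes $g_t=\nabla_t+\epsilon_t$. For some $p\in(1,2]$ and some seminorm $\nn$,
\[
\E_t\,\epsilon_t=0\qquad\text{and}\qquad \E_t|\ip{\epsilon_t}{v}|^p\le\nn(v)^p\quad\text{for all }v\in\R^d.
\]
\end{itemize}
\end{assumption}

Covariance at most $\Sigma$ is the case $p=2$, $\nn(v)=\|\Sigma^{1/2}v\|$. Some results use the following special case.

\begin{condition}\label{cond}
$\G=\B^d(G)$ and $\nn=\sigma\|\cdot\|$, with $G,\sigma>0$.
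\end{condition}

Let $\bb(v)=\max_{z\in\G}\ip{z}{v}$. Let $B$ and $S$ be the diameters of $\X$ in $\bb$ and $\nn$, respectively.

\textbf{The noiseless problem.} Define
\[
A_0=h,\qquad A_n(\theta)=\max_{z\in\G}\tfrac12\big[A_{n-1}(\theta+z)+A_{n-1}(\theta-z)\big],\qquad \V_T=A_T(0).
\]
This is the sequential Rademacher complexity, and the noiseless minimax regret lies in $[\V_T,2\V_T]$ \cite{RST15}. Translating $\X$ does not change it. We have $\V_T\le GD\sqrt T$ when $\G=\B^d(G)$. Using one fixed $z$ and Khintchine's inequality gives $\V_T\ge B\sqrt{T/8}$.

\textbf{Chaining.} A sequence of successively finer partitions $\mathcal A_s$ of a set $\calE$ is \emph{admissible} if $|\mathcal A_s|\le N_s$, where $N_0=1$ and $N_s=2^{2^s}$ for $s\ge1$. With $\mathcal A_s(x)$ the cell containing $x$, put
\[
\gamma_\alpha(\calE,\nn)=\inf_{(\mathcal A_s)}\ \sup_{x\in\calE}\ \sum_{s\ge0}2^{s/\alpha}\diam_\nn\mathcal A_s(x).
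\]
Let $e_s$ be the infimum of the radii for which $N_s$ balls centered in $\calE$ cover $\calE$.

\begin{fact}[see \cite{Tal21}]\label{fact}
For every bounded $\calE\subset\R^d$, $\gamma_2(\calE,\|\Sigma^{1/2}\cdot\|)\asymp w(\Sigma^{1/2}\calE)$. For every seminorm and $\alpha\ge1$, $\gamma_\alpha\lesssim\sum_{s}2^{s/\alpha}e_s$.
\end{fact}

For $\calE\subseteq\X$ and the norm $\bb$, the volumetric bound gives $e_s\le3B2^{-2^s/d}$. Hence
\begin{equation}\label{eq:gamma1}
\gamma_1(\calE,\bb)\lesssim B\min\{d,\log|\calE|\}.
\end{equation}

\section{Gaussian Regret under Heavy Tails}\label{sec:stat}

This section contains the statistical results. The proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\subsection{New Regret for Chained Dual Averaging}

\textbf{Clip every link.} To control $e^K$ directions at once, the right clipping level is of order $(T/K)^{1/p}$. A convex set has few directions at coarse scales and many at fine scales, so each scale needs its own level.

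Fix $L\ge1$ and a compact set $\calE$ with $\conv\calE=\X$; by default $\calE=\X$. Translate so that $0\in\calE$. Take admissible sequences that attain $\gamma_q(\calE,\nn)$ and $\gamma_1(\calE,\bb)$ within a factor $2$. Their common refinement at level $s$ has at most $4^{2^s}$ cells. Choose a point in each cell, and let $\pi_s(x)$ be the point chosen in the cell of $x$.

Choose $s_0$ with $L\le2^{s_0}<2L$, and $s_1\ge s_0$ with $2^{s_1}\ge T$. Redefine $\pi_{s_0-1}\equiv0$. For $s_0\le s\le s_1$, define the links, the thresholds and a finite net by
\[
v_s(x)=\pi_s(x)-\pi_{s-1}(x),\qquad \tau_s(v)=\bb(v)+\nn(v)(T/2^s)^{1/p},\qquad \U=\pi_{s_1}(\calE).
\]
Every $u\in\U$ equals $\sum_sv_s(u)$. We replace the linear function $\ip{g}{\cdot}$ by the vector $\phi(g)\in\R^\U$ with entries
\[
\phi(g)[u]=\sum_{s=s_0}^{s_1}\clip_{\tau_s(v_s(u))}\big(\ip{g}{v_s(u)}\big).
\]

\textbf{Keep signal and noise apart.} Because $\tau_s(v)\ge\bb(v)$, the signal alone is never clipped. So $\phi(g_t)$ is the linear function $\ip{\nabla_t}{\cdot}$ plus an error whose bias and variance are controlled by the noise. The learner cannot see this decomposition, but a potential can exploit it anyway.

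Let $\calP$ be the set of laws of $\mu+\epsilon$, where $\mu\in\G$ and $\epsilon$ is centered with $\E|\ip{\epsilon}{v}|^p\le\nn(v)^p$ for all $v$. For $f\in\R^\U$ and an independent uniform sign $r$, define
\[
\Phi_0(f)=\max_{u\in\U}f[u],\qquad \Phi_n(f)=\sup_{P\in\calP}\E_{g\sim P,\,r}\,\Phi_{n-1}\big(f+4r\phi(g)\big).
\]
By induction, each $\Phi_n$ is finite, convex and monotone, and $\Phi_n(f+c\mathbf 1)=\Phi_n(f)+c$. Its subgradients are therefore probability vectors.

\begin{algorithm}[H]
\caption{Chained Dual Averaging ($\CDA$)}
\textbf{Input:} $L\ge1$. Set $f_0=0\in\R^\U$.

\textbf{for} $t=1$ \textbf{to} $T$ \textbf{do}

\quad Let $a_t$ be the element of $\partial\Phi_{T-t}(f_{t-1})$ of least norm

\quad Play $x_t=\sum_{u\in\U}a_t[u]\,u$, observe $g_t$, and set $f_t=f_{t-1}-\phi(g_t)$

\textbf{end for}
\end{algorithm}

\begin{thm}\label{thm:upper}
Under Assumption \ref{ass}, let $\delta\in(0,1)$ and $L=\log(3/\delta)$. With probability at least $1-\delta$, $\CDA$ satisfies
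\[
\reg_T\le4\V_T+C\Big[T^{1/p}\big(\gamma_q(\X,\nn)+SL^{1/q}\big)+B(d+L)\Big],
\]
where $C$ is universal. When $\CDA$ is run with $L=1$, the same expression bounds $\E\reg_T$.
\end{thm}

For $p=2$, Fact \ref{fact} turns this into the bound stated in the introduction. For general $p$, suppose $\diam\X\le D$ and $w(\X)\le D\sqrt\kappa$ with $\kappa\ge1$. Splitting the chain at $2^s=\kappa$ gives $\gamma_q(\X,\|\cdot\|)\lesssim qD\kappa^{1/q}$, which is the last row of the table.

\subsection{Lower Bounds}

The next theorem holds for each domain, not merely for a worst-case one. Learners may be randomized in all our lower bounds.

\begin{thm}\label{thm:lower}
Fix any $\X$ and any learner.
\begin{enumerate}
\item[(a)] Let $\delta\le10^{-3}$, $L=\log(3/\delta)$, $\nn=\|\Sigma^{1/2}\cdot\|$, $\G\supseteq\B^d(G)$ and $T\ge10^3L\tr\Sigma/G^2$. Some environment with i.i.d.\ $N(0,\Sigma)$ noise forces, with probability greater than $\delta$,
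\begin{equation}\label{eq:rate}
\reg_T\gtrsim\V_T+\sqrt T\big(w(\Sigma^{1/2}\X)+S\sqrt L\big).
\end{equation}
\item[(b)] Under Condition \ref{cond}, let $T\ge d\max\{1,(\sigma/G)^q\}$. Some environment forces
\[
\E\reg_T\gtrsim\V_T+T^{1/p}\gamma_q(\X,\nn)/\log(2d).
\]
\end{enumerate}
\end{thm}

If $T\ge(d+L)^2$, then $B(d+L)\le3\V_T$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore give a complete characterization.

\begin{cor}\label{cor:minimax}
In the setting of Theorem \ref{thm:lower}(a), let also $T\ge(d+L)^2$. The smallest regret that can be guaranteed with probability $1-\delta$ equals the right side of \eqref{eq:rate} up to universal constants. This is true both for i.i.d.\ $N(0,\Sigma)$ noise and for the class of all noise with conditional covariance at most $\Sigma$.
\end{cor}

\subsection{The Dimension Term Is Necessary}

For polytopes with polynomially many vertices, \eqref{eq:gamma1} reduces $Bd$ to $B\log d$. One might hope that a logarithm always suffices. It does not.

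\begin{thm}\label{thm:burn}
For every $\beta\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $d$. There are $\X$, $G$ and $T$ such that, under Condition \ref{cond} with $p=2$ and $\sigma=1$, every learner has
\[
\E\reg_T\ge BT/4\ge d^{\,c}\big(\V_T+w(\X)\sqrt T+Bd^{1-\beta}\big)
\]
on some fixed linear loss with i.i.d.\ noise.
\end{thm}

The gradient encodes a low-degree polynomial over a finite field, and each observation reveals its values on a random line. Points of a random line are nearly pairwise independent, so the covariance is small. The restriction to a line has few degrees of freedom, so it carries little information.

\begin{rem}\label{rem:mean}
The same instance applies to mean estimation in a general seminorm. With as many as $d^{1-\beta}$ samples of bounded covariance, every estimator can miss the Gaussian-width rate by a polynomial factor. Thus the Rademacher averages in \cite{LM19,DL22} cannot be replaced by the Gaussian width in that range.
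\end{rem}

\section{Efficient Algorithms under Heavy Tails}\label{sec:comp}

$\CDA$ keeps a state of exponential size. We now ask what simpler methods can do. Condition \ref{cond} is in force throughout this section, and the proofs are in Appendix \ref{app:comp}.

\subsection{Dual Averaging without Clipping}

\begin{thm}\label{thm:DA}
Let $\X$ be the $\ell_1$ unit ball and $d,T\ge2$. Suppose $x_t$ depends only on $t$, on $\sum_{i<t}g_i$ and on independent randomness. Then some fixed linear loss with i.i.d.\ noise forces $\E\reg_T\gtrsim\min\{GT,\ \sigma\sqrt d\,T^{1/p}\}$.
\end{thm}

This covers $\DA$ with any deterministic stepsizes and any regularizer, as well as Hedge and perturbed leader methods with deterministic rates. None of them improves the noise term of \cite{Liu25}, although here $w(\X)\asymp\sqrt{\log d}$.

\subsection{New Regret with Clipping}

Translate so that $0\in\X$. We add norm clipping to the Gaussian smoothing of \cite{ALST14}, and approximate the smoothed decision by sampling as in \cite{HM20}.

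\begin{algorithm}[H]
\caption{Perturbed and Clipped Dual Averaging ($\PDA$)}
\textbf{Input:} stepsize $\eta$, perturbation $\lambda$, threshold $\tau$. Set $\theta_0=0$.

\textbf{for} $t=1$ \textbf{to} $T$ \textbf{do}

\quad Play the average $x_t$ of $T$ fresh independent copies of $\Pi_\X\big(\eta(\theta_{t-1}+\lambda Z)\big)$

\quad Observe $g_t$ and set $\theta_t=\theta_{t-1}-\clip_\tau(g_t)$

\textbf{end for}
\end{algorithm}

\begin{thm}\label{thm:clip}
Let $\diam\X\le D$ and $w(\X)\le D\sqrt\kappa$ with $\kappa\in[1,d]$. Put $k=\sqrt{2\kappa d\log(2d)}$ and
\[
\tau=\max\big\{2G,\ \sigma\sqrt d\,(T/k)^{1/p}\big\},\qquad\lambda=\tau\sqrt{2\log(2d)},\qquad\eta=\min\Big\{\frac{D}{G\sqrt T},\frac{D}{\lambda\sqrt\kappa}\Big\}.
\]
Then $\PDA$ satisfies
\[
\E\reg_T(x)\lesssim GD\sqrt T+\sigma DT^{1/p}k^{1/q}+GDk\qquad\text{for all }x\in\X.
\]
If the noise is i.i.d.\ $N(0,\sigma^2I)$, the choice $\tau=\infty$, $\lambda=\sigma\sqrt T$, $\eta=D/(G\sqrt T)$ gives $\E\reg_T(x)\lesssim GD\sqrt T+\sigma w(\X)\sqrt T$.
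\end{thm}

The Gaussian statement is essentially that of \cite{ALST14} and is included for comparison. For $p=2$, the heavy-tailed bound is, up to a logarithm, the geometric mean of the unclipped rate and the Gaussian rate.

\subsection{Clipping Is Optimal among Oracle-Efficient Methods}

\begin{defn}
An \emph{oracle learner} is told that $0\in\X\subseteq\B^d(1)$, together with $d,T,G,\sigma,p$ and a bound on $w(\X)$. Its only other access to $\X$ is an oracle that takes any convex $f:\R^d\to\R$ and returns a minimizer of $f$ over $\X$. All other computation is free, and the learner may play any point of $\B^d(1)$.
\end{defn}

Projections, mirror steps and linear optimization each cost one call. The learner may transform and store the gradients in any way. Oracle lower bounds for noiseless online learning were proved by Hazan and Koren \cite{HK16}. In our setting the hardness comes entirely from the tails, as the Gaussian part of Theorem \ref{thm:clip} shows.

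\begin{thm}\label{thm:oracle}
Let $j\in\{1,\dots,d\}$ and $T\ge d\max\{1,(\sigma/G)^q\}$. Consider any oracle learner that makes at most $e^{j/2}/16$ calls. There are a domain $\X$ with $w(\X)\lesssim\sqrt{j\log(ed/j)}$, an oracle for it, and a fixed linear loss with i.i.d.\ noise, such that
\[
\E\reg_T\gtrsim\sigma T^{1/p}(jd)^{1/(2q)}.
\]
\end{thm}

Taking $\kappa\asymp j\log(ed/j)$, the noise term of Theorem \ref{thm:clip} matches this within a factor $\log^{1/q}(2d)$. So $\PDA$, which uses $T^2$ projections, cannot be substantially improved even with $e^{j/2}/16$ calls.

Now let $p=2$, $G=\sigma$ and $T\ge d^2$. On these domains the ratio to the minimax regret is at least of order
\begin{equation}\label{eq:ratio}
(d/j)^{1/4}\big/\sqrt{\log(ed/j)}.
\end{equation}
Hence $\mathrm{poly}(d)$ calls lose a factor $d^{1/4-o(1)}$, and a constant ratio requires $e^{\Omega(d)}$ calls.

\section{Applications}

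\subsection{Nonsmooth Convex Optimization}

Taking $\ell_t=F$ in Theorem \ref{thm:upper} and using Jensen's inequality gives the following.

\begin{cor}
Let $F$ be convex with subgradients in $\G$, and let the gradient noise have covariance at most $\Sigma$. With probability at least $1-\delta$, the average iterate of $\CDA$ satisfies
\[
F(\bar x_T)-\min_\X F\lesssim\frac{\V_T}{T}+\frac{w(\Sigma^{1/2}\X)+S\sqrt{\log(3/\delta)}}{\sqrt T}+\frac{B(d+\log(3/\delta))}{T}.
\]
\end{cor}

The middle term is optimal on every domain under the conditions of Theorem \ref{thm:lower}(a). Indeed, the corresponding parts of that proof use a fixed linear loss, and they remain valid when every $x_t$ is replaced by one output computed from all $T$ gradients.

\subsection{Nonsmooth Nonconvex Optimization}

Let $|\cdot|$ be any norm, with unit ball $\X$ and dual norm $|\cdot|_*=h$. Let $F$ be differentiable with gradients in $\G$, and let $F(y_0)-\inf F\le\Delta$. We use the online-to-nonconvex conversion of \cite{CMO23}, as \cite{Liu25} does for the Euclidean norm.

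Run $\CDA$ with $L=1$ on $K$ consecutive blocks of $T$ rounds, restarting in each block. Given its decision $x_n$ and a radius $\rho>0$, set $y_n=y_{n-1}+\rho x_n/T$. Query the gradient at a uniform point $z_n$ of the segment $[y_{n-1},y_n]$. The points $z_n$ of a block lie within $|\cdot|$-distance $\rho$ of their mean.

\begin{cor}
Suppose the noise satisfies Assumption \ref{ass}, and let $\bar\nabla_k$ be the average of $\nabla F(z_n)$ over block $k$. Then
\[
\E\Big[\frac1K\sum_{k=1}^K|\bar\nabla_k|_*\Big]\lesssim\frac{\Delta}{\rho K}+\frac{\V_T}{T}+\frac{\gamma_q(\X,\nn)}{T^{1/q}}+\frac{Bd}{T}.
\]
\end{cor}
\begin{proof}
We have $\E[F(y_n)-F(y_{n-1})]=(\rho/T)\,\E\ip{\nabla F(z_n)}{x_n}$. Within block $k$, the sum of $\ip{\nabla F(z_n)}{x_n}$ equals the regret of the block minus $T|\bar\nabla_k|_*$. Sum over the blocks and apply Theorem \ref{thm:upper}, noting that $S\le\gamma_q(\X,\nn)$.
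\end{proof}

For $p=2$ the noise enters through $\E|\Sigma^{1/2}Z|_*$, exactly as if it were Gaussian.

\section{Further Extensions}

The two algorithms can be combined: chain at coarse scales and clip at fine scales. This gives the whole trade-off between regret and oracle calls. The proof is in Appendix \ref{app:tradeoff}.

\begin{thm}\label{thm:tradeoff}
Under Condition \ref{cond}, let $p=2$, $G=\sigma=1$ and $T\ge d^2$. Let $w(\X)\le W$ for a known $W\ge1$, and let $\log(2T)\le j\le d$. Some oracle learner plays in $\X$, makes $e^{O(j)}$ calls, and satisfies
\[
\E\reg_T(x)\lesssim W\sqrt T\,\Big(\frac{d\log(2d)}{j}\Big)^{1/4}\qquad\text{for all }x\in\X.
\]
\end{thm}

Compare this with \eqref{eq:ratio}. For budgets $Q$ between $\mathrm{poly}(T)$ and $e^{O(d)}$, the worst-case price of heavy tails is $(d/\log Q)^{1/4}$ up to logarithmic factors.

\section{Conclusion and Future Work}

Under a covariance bound and for long horizons, heavy-tailed OCO has the Gaussian minimax regret on every convex set. Unclipped Dual Averaging can be nearly $\sqrt d$ away from this value. Clipping reduces the gap to about $d^{1/4}$, and no oracle-efficient method does substantially better.

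Several limitations remain. Our algorithms know the noise bounds and the horizon. Corollary \ref{cor:minimax} requires a polynomially large horizon, and for $p<2$ a factor $\log(2d)$ separates our bounds. Theorem \ref{thm:oracle} is a worst case over domains, so it leaves open which explicitly described sets admit an efficient learner with Gaussian regret.

\appendix

\section{Missing Proofs for Chained Dual Averaging}\label{app:upper}

Put
\[
\Gamma=4T^{1/p}\big(\gamma_q(\calE,\nn)+SL^{1/q}\big)+4\big(\gamma_1(\calE,\bb)+BL\big).
\]

\begin{prop}\label{prop}
For all $z\ge0$, $\CDA$ satisfies $\Pr\big[\reg_T>4\V_T+(51+6z/L)\Gamma\big]\le3e^{-z}$.
\end{prop}

Theorem \ref{thm:upper} follows from this and \eqref{eq:gamma1}, by taking $z=L$ or by integrating over $z$.

We begin with two consequences of the construction. For $s>s_0$, both ends of the link $v_s(u)$ lie in the cell of $u$ at level $s-1$. For $s=s_0$, both lie in $\X$. Since $2^s\tau_s(v)=2^s\bb(v)+T^{1/p}2^{s/q}\nn(v)$, every $u\in\U$ satisfies
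\begin{equation}\label{eq:budget}
\sum_s2^s\tau_s(v_s(u))\le\Gamma,\qquad\text{and hence}\qquad\sum_s\tau_s(v_s(u))\le\Gamma/L.
\end{equation}
Also, because $2^{s_1}\ge T$, every $x\in\calE$ satisfies
\begin{equation}\label{eq:net}
T\,\bb(x-\pi_{s_1}(x))\le2\gamma_1(\calE,\bb)\le\Gamma.
\end{equation}

Let $\mathcal I$ be the set of pairs $(s,v)$ in which $v$ is a link of level $s$. There are at most $4^{2^s}$ links of level $s$. For $M\in\R^{\mathcal I}$, define
\[
(\calT M)[u]=\sum_s\tau_s(v_s(u))\,M[s,v_s(u)],\qquad
\Lambda_n(M)=\sum_{(s,v)\in\mathcal I}\exp\Big(\frac{M[s,v]}2-\Big(4-\frac nT\Big)2^s\Big).
\]
Then $\Lambda_T(0)\le\sum_s(4e^{-3})^{2^s}\le1$. Moreover $M[s,v]\le8\cdot2^s+2\log\Lambda_0(M)$, so \eqref{eq:budget} gives
\begin{equation}\label{eq:max}
\max_u(\calT M)[u]\le8\Gamma+\frac{2\Gamma}{L}\log^+\Lambda_0(M).
\end{equation}

\begin{lem}\label{lem:link}
Let $g$ have a law in $\calP$, with mean $\mu$. Define $\xi\in\R^{\mathcal I}$ by
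\[
\xi[s,v]=\frac{\clip_{\tau_s(v)}(\ip{g}{v})-\ip{\mu}{v}}{\tau_s(v)},\qquad\xi[s,0]=0.
\]
Then $\phi(g)[u]=\ip{\mu}{u}+(\calT\xi)[u]$ and $\E e^{\pm\xi[s,v]/2}\le1+2^s/T$. Consequently $\E\Lambda_{n-1}(M\pm\xi)\le\Lambda_n(M)$ for every $M$.
\end{lem}
\begin{proof}
The identity follows from $u=\sum_sv_s(u)$. Fix $(s,v)$ and write $Y=\ip{g-\mu}{v}$, $\tau=\tau_s(v)$, $\tau'=\nn(v)(T/2^s)^{1/p}$ and $\zeta=\tau\xi[s,v]$. If $\nn(v)=0$, then $\zeta=0$ almost surely, so assume $\nn(v)>0$.

We have $|\ip{\mu}{v}|\le\bb(v)=\tau-\tau'$. Hence $\zeta$ lies between $0$ and $Y$, $|\zeta|\le2\tau$, and $\zeta=Y$ whenever $|Y|\le\tau'$. Since $\E Y=0$ and $\E|Y|^p\le\tau'^p2^s/T$,
\[
|\E\zeta|\le\E\big[|Y|\mathbf 1\{|Y|>\tau'\}\big]\le\tau\frac{2^s}{T},\qquad
\E\zeta^2\le(2\tau)^{2-p}\,\E|Y|^p\le2\tau^2\frac{2^s}{T}.
\]
Now apply $e^a\le1+a+a^2$, valid for $|a|\le1$, to $a=\pm\zeta/(2\tau)$.
\end{proof}

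The next lemma is where signal and noise separate.

\begin{lem}\label{lem:pot}
$\Phi_T(0)\le4\V_T+40\Gamma$.
\end{lem}
\begin{proof}
We show by induction on $n$ that, for all $\theta\in\R^d$ and $M\in\R^{\mathcal I}$,
\[
\Phi_n\big(4\ip{\theta}{\cdot}+4\calT M\big)\le4A_n(\theta)+4\Gamma\big(8+2\Lambda_n(M)\big).
\]
For $n=0$ this follows from \eqref{eq:max}, $L\ge1$ and $\log^+y\le y$. For the inductive step, take $P\in\calP$ with mean $\mu$. By Lemma \ref{lem:link}, adding $4r\phi(g)$ to the argument replaces $(\theta,M)$ by $(\theta+r\mu,M+r\xi)$. We have $\E A_{n-1}(\theta+r\mu)\le A_n(\theta)$ by definition, and $\E\Lambda_{n-1}(M+r\xi)\le\Lambda_n(M)$ by Lemma \ref{lem:link}. Taking the supremum over $P$ completes the step. Finally put $n=T$, $\theta=0$ and $M=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $y_t=\phi(g_t)$. Let $\xi_t$ be given by Lemma \ref{lem:link} for the conditional law of $g_t$, and put $c=L/(2\Gamma)$.

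\emph{Step 1: regret for the losses $y_t$.} Fix $t$, and write $\Psi=\Phi_{T-t}$ and $f=f_{t-1}$. Let
\[
\beta_t=\Psi(f-y_t)-\Psi(f)+\ip{a_t}{y_t}.
\]
By convexity and \eqref{eq:budget}, $0\le\beta_t\le2\|y_t\|_\infty\le1/c$. The function $\psi(b)=\Psi(f+by_t)+\Psi(f-by_t)-2\Psi(f)$ is convex and vanishes at $0$. Since $a_t$ is a subgradient, $\beta_t\le\psi(1)\le\psi(4)/4$. The conditional law of $g_t$ lies in $\calP$, so
\[
2\E_t\beta_t\le\tfrac12\E_t\psi(4)\le\Phi_{T-t+1}(f)-\Psi(f).
\]
Therefore $\ip{a_t}{y_t}+\Phi_{T-t}(f_t)-\Phi_{T-t+1}(f_{t-1})\le\beta_t-2\E_t\beta_t$. Summing over $t$,
\[
\max_u\sum_t\big(\ip{a_t}{y_t}-y_t[u]\big)\le\Phi_T(0)+X_1,\qquad X_1=\sum_t(\beta_t-2\E_t\beta_t).
\]

\emph{Step 2: return to the true losses.} By convexity, $\reg_T\le\max_{x\in\calE}\sum_t\ip{\nabla_t}{x_t-x}$. Use \eqref{eq:net}, Lemma \ref{lem:pot} and $\ip{\nabla_t}{u}=y_t[u]-(\calT\xi_t)[u]$ to obtain
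\[
\reg_T\le4\V_T+41\Gamma+X_1+X_2+X_3,\qquad X_2=\max_u\Big(\calT\sum_t\xi_t\Big)[u],\quad X_3=-\sum_t\ip{a_t}{\calT\xi_t}.
\]

\emph{Step 3: three tail bounds.} Since $e^a\le1+2a$ on $[0,1]$, we have $\E_te^{c\beta_t}\le e^{2c\E_t\beta_t}$. So $\E e^{cX_1}\le1$ and $\Pr[X_1>z/c]\le e^{-z}$.

Iterating Lemma \ref{lem:link} gives $\E\Lambda_0(\sum_t\xi_t)\le\Lambda_T(0)\le1$. By \eqref{eq:max} and Markov's inequality, $\Pr[X_2>8\Gamma+z/c]\le e^{-z}$.

For $X_3$, put $\alpha_{s,u}=L\tau_s(v_s(u))/\Gamma$. By \eqref{eq:budget}, $\sum_s\alpha_{s,u}\le1$ and $\sum_s2^s\alpha_{s,u}\le L$. Jensen's inequality and Lemma \ref{lem:link} give
\[
\E_te^{-c\ip{a_t}{\calT\xi_t}}\le\sum_ua_t[u]\Big(1+\sum_s\alpha_{s,u}\big(\E_te^{-\xi_t[s,v_s(u)]/2}-1\big)\Big)\le1+\frac LT.
\]
So $\E e^{cX_3}\le e^L$ and $\Pr[X_3>2\Gamma+z/c]\le e^{-z}$. A union bound finishes the proof.
\end{proof}

\section{Missing Proofs for Statistical Lower Bounds}\label{app:lower}

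All losses in this appendix are linear, $\ell_t=\ip{\nabla_t}{\cdot}$. In Theorem \ref{thm:lower} it suffices to force each term separately.

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\emph{The term $\V_T$.} Let $\theta_t=-\sum_{i\le t}\nabla_i$, and let $z$ attain the maximum defining $A_{T-t+1}(\theta_{t-1})$. One of the choices $\nabla_t=\pm z$ satisfies
\[
\ip{\nabla_t}{x_t}+A_{T-t}(\theta_t)\ge A_{T-t+1}(\theta_{t-1}).
\]
Summing gives $\reg_T\ge\V_T$ surely, whatever the noise.

\emph{The width.} Write $w=w(\Sigma^{1/2}\X)$, and assume $w>0$, since otherwise $S=0$ too. Draw $\theta\sim N(0,\Sigma/T)$ and let $\nabla_t=-\theta$. Then
\[
0\le\reg_T=\sum_t\big(h(\theta)-\ip{\theta}{x_t}\big)\le T\big(h(\theta)+h(-\theta)\big).
\]
After $n\le T$ observations, the posterior mean $m$ of $\theta$ has law $N(0,\frac{n}{n+T}\frac\Sigma T)$. So $\E\ip{\theta}{x_t}\le\E h(m)\le w/\sqrt{2T}$, and $\E\reg_T\ge0.29\,w\sqrt T$.

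The function $Z\mapsto h(\Sigma^{1/2}Z)+h(-\Sigma^{1/2}Z)$ is $S$-Lipschitz with mean $2w$. Comparing with two points of $\X$ shows $S\le\sqrt{2\pi}\,w$. The Gaussian Poincar\'e inequality thus gives $\E\reg_T^2\le(4+2\pi)w^2T$. By the Paley--Zygmund inequality,
\[
\Pr\big[\reg_T\ge0.14\,w\sqrt T\big]>0.002.
\]
Since $\Pr[\|\theta\|>G]\le0.001$, some fixed $\theta\in\G$ forces this regret with probability greater than $0.001$.

\emph{The confidence term.} Take $x,y\in\X$ with $\nn(x-y)=S$. Put $a=\sqrt{L/(4T)}$ and $\theta=a\Sigma(x-y)/S$, which lies in $\G$. On any sequence of decisions, the regrets for $\nabla_t\equiv\theta$ and $\nabla_t\equiv-\theta$ add up to at least $TaS$. The Kullback--Leibler divergence between the two observation laws is $2Ta^2=L/2$. By the Bretagnolle--Huber inequality, one of the two environments has $\reg_T\ge TaS/2$ with probability at least $\frac14e^{-L/2}=\frac14\sqrt{\delta/3}>\delta$. \qed

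\subsection{Proof of Theorem \ref{thm:lower}(b)}

The term $\V_T$ is forced as above.

\emph{A local packing.} Let $e_s$ be the Euclidean entropy numbers of $\X$. If $2^s\ge4d$, the volumetric bound gives $e_{s+1}\le e_s/4$. Hence $2^{s/q}e_s$ is maximized at some $s$ with $2^s\le8d$. Fix this $s$. By Fact \ref{fact},
\[
\gamma_q(\X,\|\cdot\|)\lesssim\log(2d)\,2^{s/q}e_s.
\]
There are $M\ge2$ points $u_i\in\X$, with $\log M\ge2^s/3$, whose pairwise distances lie in $[e_s/2,4e_s]$. For $s=0$, take the ends of a diameter. For $s\ge1$, a maximal $e_s/2$-separated set has more than $N_s$ points. Since $e_{s-1}<2e_s$, it is covered by $N_{s-1}$ balls of radius $2e_s$, and we keep the points in the fullest ball.

Put $\theta_i=(u_i-u_1)/(4e_s)$, so $\|\theta_i\|\le1$.\emph{The environment.} Let $\rho=2^s/(24T)$ and $a=\sigma\rho^{-1/p}/4$. Draw $I$ uniformly from $\{1,\dots,M\}$, and let $o_t=ab_t(\theta_I+Z_t)$ with independent $b_t\sim\mathrm{Bernoulli}(\rho)$ and Gaussian $Z_t$. Given $I$, the mean of $o_t$ is $\mu_I=a\rho\theta_I$. The $L_p$ norm of $\ip{o_t-\mu_I}{v}$ is at most $2\sqrt2\,a\rho^{1/p}\|v\|\le\sigma\|v\|$.

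Let $m_t=\E[\mu_I\mid o_1,\dots,o_{t-1}]$ and $\bar m=\frac1T\sum_tm_t$. For a fixed sign, use $\nabla_t=\pm(\mu_I-m_t)$ and $g_t=\pm(o_t-m_t)$. This is admissible, because $\|\nabla_t\|\le2a\rho\le G$.

\emph{The regret.} We have $\E\ip{\nabla_t}{x_t}=0$. Averaged over the two signs, the expected regret is therefore $\frac T2\E H(\mu_I-\bar m)$, where $H$ is the seminorm $H(\theta)=h(\theta)+h(-\theta)$. For $i\ne j$,
\[
H(\mu_i-\mu_j)\ge a\rho\ip{\theta_i-\theta_j}{u_i-u_j}\ge a\rho e_s/16.
\]
The mutual information between $I$ and $(o_t)_{t\le T}$ is at most $T\rho/2\le(\log M)/16$. So any guess of $I$ errs with probability at least $1/4$, by Fano's inequality if $M\ge4$ and by Pinsker's inequality otherwise. Thus $\E H(\mu_I-\bar m)\ge a\rho e_s/128$. Some sign and some value of $I$ then force $\E\reg_T\gtrsim Ta\rho e_s\gtrsim\sigma T^{1/p}2^{s/q}e_s$. \qed

\subsection{Proof of Theorem \ref{thm:burn} and Remark \ref{rem:mean}}

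\emph{The instance.} Fix an integer $m\ge2$ with $(1-1/m)^2>1-\beta$. For a large integer $a$, put
\[
n=2^{am},\qquad k=n^{1-1/m},\qquad d=n^m,\qquad T=\lfloor k^{m-1}/m\rfloor,\qquad G=\sqrt n.
\]
Index the coordinates of $\R^d$ by $\mathbb F_n^m$. Let $\chi:\mathbb F_n\to\{\pm1\}$ be a nontrivial additive character. Let $\mathcal C$ be the space of polynomials over $\mathbb F_n$ in $m$ variables with degree less than $k$ in each; its dimension is $k^m$.

For $f\in\mathcal C$, let $c_f=d^{-1/2}(\chi(f(y)))_{y}$, a unit vector. Put $\X=\conv\{c_f:f\in\mathcal C\}$. Adding a suitable constant to $f$ negates $c_f$, so $\X$ is symmetric and $B=2\sqrt n$.

Draw $f$ uniformly. In round $t$, draw an independent uniform affine line in $\mathbb F_n^m$. Let $g_t[y]=\sqrt{d/n}\,\chi(f(y))$ for $y$ on the line, and $g_t[y]=0$ otherwise.

A given point lies on the line with probability $n/d$. Two given points do so with probability $\frac{n(n-1)}{d(d-1)}\le(n/d)^2$. So the indicator vector of the line has covariance $\alpha I-\alpha'\mathbf 1\mathbf 1^\top$ with $\alpha\le n/d$ and $\alpha'\ge0$. Given $f$, it follows that $g_t$ has mean $\sqrt n\,c_f$ and covariance at most $I$.

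\emph{The learner stays ignorant.} The restriction of $f\in\mathcal C$ to a line has degree at most $m(k-1)$. Vanishing on a line therefore imposes at most $mk$ linear conditions. Since $(t-1)mk<k^m$, some nonzero $f_0\in\mathcal C$ vanishes on the first $t-1$ lines.

Given the past, the law of $f$ is invariant under adding any scalar multiple of $f_0$. So $\chi(f(y))$ has conditional mean zero wherever $f_0(y)\ne0$. By the Schwartz--Zippel lemma, $f_0$ vanishes on at most a fraction $mk/n$ of the points, which is at most $1/4$ for large $a$. The conditional mean of $c_f$ thus has norm at most $1/2$.

The learner's expected loss in each round is then at least $-\sqrt n/2$, while the point $-c_f$ has loss $-\sqrt n$. Hence $\E\reg_T\ge BT/4$ for some fixed $f$.

\emph{Comparison.} We have $\V_T\le\sqrt{nT}$ and $w(\X)\le\sqrt{2k^m\log n}$. Therefore
\[
\frac{\V_T}{BT}\le T^{-1/2},\qquad\frac{w(\X)\sqrt T}{BT}\lesssim\sqrt{m\,d^{-1/m^2}\log n},\qquad\frac{Bd^{1-\beta}}{BT}\lesssim m\,d^{\,1-\beta-(1-1/m)^2}.
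\]
All three ratios decay polynomially in $d$, which proves the theorem.

For Remark \ref{rem:mean}, let $f'$ be a conditionally independent copy of $f$ given $T-1$ samples. Then $\E h(c_f-c_{f'})\ge1-\E\ip{c_f}{c_{f'}}\ge3/4$. So every estimator of the mean has expected error at least $3\sqrt n/8$ in the seminorm $h$. This exceeds $w(\X)/\sqrt{T-1}$ by a polynomial factor. \qed

\section{Missing Proofs for Efficient Algorithms}\label{app:comp}

\subsection{Proof of Theorem \ref{thm:DA}}

Let $M=\min\{GT/2,\sigma\sqrt d\,T^{1/p}\}$. Let $\nabla_t=a\be_J$, where $J$ is a uniform coordinate and $a$ is uniform on $[0,2M/T]$. In each round the noise is $0$, except that with probability $1/T$ it is a spike $b\be_{J'}$, with a fresh uniform coordinate $J'$ and $b$ uniform on $[-M,M]$. Then
\[
\E|\ip{\epsilon_t}{v}|^p\le M^p(\|v\|^2/d)^{p/2}/T\le\sigma^p\|v\|^p.
\]
The regret in round $t$ is $a(1+x_t[J])\ge a(1-|x_t[J]|)\ge0$.

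Fix the learner's randomness and a round with $n=t-1\ge T/2$. Write $x_t$ as a function $x(\cdot)$ of the gradient sum. Exactly one spike has occurred with probability $\frac nT(1-\frac1T)^{n-1}\ge\frac1{2e}$. Both $\alpha=na$ and the height of that spike have density at least $1/(2M)$ on $[M/2,M]$. So the expected regret in this round is at least
\[
\frac1{2e}\cdot\frac{M}{2T}\cdot\frac1{4M^2d^2}\sum_{i\ne j}\iint_{[M/2,M]^2}\big(1-|x(\alpha\be_i+b\be_j)[i]|\big)\,d\alpha\,db.
\]
Swapping $(i,\alpha)$ with $(j,b)$ preserves the argument of $x$, and $|x[i]|+|x[j]|\le1$. So the integrand averages at least $1/2$, and the display is $\gtrsim M/T$. There are at least $T/3$ such rounds. \qed

\subsection{Proof of Theorem \ref{thm:clip}}

For a positive semidefinite matrix $H$ determined before the noise is drawn,
\begin{equation}\label{eq:quad}
\E_t(\epsilon_t^\top H\epsilon_t)^{p/2}\lesssim\E_t\E_Z|\ip{\epsilon_t}{H^{1/2}Z}|^p\le\sigma^p(\tr H)^{p/2}.
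\end{equation}
The case $H=I$ appears in \cite{CTBJ22}.

\emph{The potential.} Let $\varphi(\theta)=\max_{x\in\X}\{\ip{\theta}{x}-\|x\|^2/(2\eta)\}$. Its gradient is $\Pi_\X(\eta\theta)$, and almost everywhere it has a Hessian $J$ with $0\preceq J\preceq\eta I$. Let $\Phi(\theta)=\E\varphi(\theta+\lambda Z)$, whose Hessian is $H(\theta)=\E J(\theta+\lambda Z)$. As in \cite{ALST14}, Gaussian integration by parts gives
\begin{equation}\label{eq:trace}
\tr H(\theta)=\lambda^{-1}\E\ip{Z}{\nabla\varphi(\theta+\lambda Z)}\le w(\X)/\lambda.
\end{equation}
Next we show that the Hessian is stable:
\begin{equation}\label{eq:stable}
H(\theta+y)\preceq\bar H(\theta)\triangleq e^2H(\theta)+(\eta/d)I\qquad\text{whenever }\|y\|\le\tau.
\end{equation}
Let $\varrho$ be the density of $N(y/\lambda,I)$ with respect to $N(0,I)$, so that $H(\theta+y)=\E[J(\theta+\lambda Z)\varrho(Z)]$. The event $\varrho\le e^2$ contributes at most $e^2H(\theta)$. Under the shifted law, $\log\varrho\sim N(a^2/2,a^2)$ with $a^2=\|y\|^2/\lambda^2\le1/(2\log(2d))\le1$. So $\varrho>e^2$ has shifted probability at most $e^{-1/(2a^2)}\le1/d$, which proves \eqref{eq:stable}.

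\emph{Decomposition.} Write $\hat g_t=\clip_\tau(g_t)=c_tg_t$ with $c_t\in(0,1]$. Put $\bar x_t=\nabla\Phi(\theta_{t-1})\in\X$ and $\beta_t=\Phi(\theta_t)-\Phi(\theta_{t-1})+\ip{\hat g_t}{\bar x_t}$. We have
\[
\E\|x_t-\bar x_t\|\le\frac D{\sqrt T},\qquad\Phi(0)\le\lambda w(\X),\qquad\Phi(\theta_T)\ge\ip{\theta_T}{x}-\frac{D^2}{2\eta}.
\]
Telescoping gives
\begin{equation}\label{eq:dec}
\E\sum_t\ip{\nabla_t}{x_t-x}\le GD\sqrt T+\lambda w(\X)+\frac{D^2}{2\eta}+\sum_t\E\beta_t+D\sum_t\E\|\E_t\hat g_t-\nabla_t\|.
\end{equation}
The first three terms on the right are of order at most $GD\sqrt T+\lambda D\sqrt\kappa$, and
\[
\lambda D\sqrt\kappa=\tau Dk/\sqrt d\le2GDk+\sigma DT^{1/p}k^{1/q}.
\]

\emph{The terms $\beta_t$.} By Taylor's theorem, $\beta_t=\frac12\hat g_t^\top H(\theta_{t-1}+y)\hat g_t$ for some $\|y\|\le\tau$. Split $\hat g_t=c_t\nabla_t+c_t\epsilon_t$, where $\|c_t\epsilon_t\|\le\tau+G\le2\tau$. By \eqref{eq:stable},
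\[
\beta_t\le\eta G^2+\min\big\{4\eta\tau^2,\ \epsilon_t^\top\bar H(\theta_{t-1})\epsilon_t\big\}.
\]
Our parameters give $\eta\tau^2\le D\tau/\sqrt\kappa$ and, by \eqref{eq:trace}, $\tr\bar H\lesssim D\sqrt\kappa/\tau$. Use $\min\{a,b\}\le a^{1-p/2}b^{p/2}$, then \eqref{eq:quad}, and then $\sigma\sqrt d/\tau\le(k/T)^{1/p}$. This yields
\[
\E_t\beta_t\lesssim\eta G^2+\sigma^pD(\sqrt\kappa/\tau)^{p-1}\le GD/\sqrt T+\sigma D(k/T)^{1/q}.
\]

\emph{The bias.} Clipping occurs only if $\|\epsilon_t\|>\tau/2$. By \eqref{eq:quad}, this has conditional probability $\lesssim k/T$. For a unit vector $v$, H\"older's inequality gives
\[
\big|\E_t(1-c_t)\ip{\nabla_t+\epsilon_t}{v}\big|\lesssim Gk/T+\sigma(k/T)^{1/q}.
\]
Substituting these bounds into \eqref{eq:dec} proves the first claim.

For Gaussian noise and $\tau=\infty$, there is no bias. The heat equation and \eqref{eq:trace} give $\E_t\Phi(\theta_t)\le\Phi(\theta_{t-1}-\nabla_t)+\sigma^2w(\X)/(2\lambda)$. Hence $\E_t\beta_t\le\eta G^2/2+\sigma^2w(\X)/(2\lambda)$, and \eqref{eq:dec} proves the second claim. \qed

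\subsection{Proof of Theorem \ref{thm:oracle}}

\emph{The domain.} Let $\X_0$ be the convex hull of the unit vectors with at most $j$ nonzero entries. Its support function $h_0(\theta)$ is the Euclidean norm of the $j$ entries of $\theta$ of largest magnitude. Put $n=\sqrt{jd}\in[j,d]$. For every set $I$ of at most $n$ coordinates,
\begin{equation}\label{eq:h0}
\|\theta\|\le\sqrt{d/j}\;h_0(\theta),\qquad\|\theta_I\|_1\le\sqrt n\sqrt{n/j}\;h_0(\theta)=\sqrt d\;h_0(\theta).
\end{equation}
Draw $\omega$ uniformly from $\{\pm1\}^d$. Let $v=\omega/(2\sqrt d)$ and $\X=\conv(\X_0\cup\{v\})$. Gaussian concentration and a union bound over supports give $w(\X)\le w(\X_0)+1\lesssim\sqrt{j\log(ed/j)}$.

\emph{The gradients.} Let $\rho=n/(64T)$ and $a=\sigma\rho^{-1/p}/2$. Put $g_t=-ab_t\sqrt d\,\omega_{i_t}\be_{i_t}$, with independent $b_t\sim\mathrm{Bernoulli}(\rho)$ and uniform coordinates $i_t$. Given $\omega$, the mean is $\nabla_t=-a\rho\,\omega/\sqrt d$, of norm at most $G$. Also $\E|\ip{g_t}{y}|^p\le a^p\rho\|y\|^p=(\sigma\|y\|/2)^p$ for all $y$. Centering at most doubles an $L_p$ norm, so the noise is admissible.

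\emph{The oracle.} For each convex $f$, fix a minimizer $x_f$ over $\X_0$. By the optimality condition we can also fix $\theta_f\in-\partial f(x_f)$ with $\ip{\theta_f}{x_f}=h_0(\theta_f)$. These choices do not depend on $\omega$. If
\begin{equation}\label{eq:hidden}
\ip{\theta_f}{v}\le h_0(\theta_f),
\end{equation}
then $x_f$ also minimizes $f$ over $\X$, and the oracle returns it. Otherwise the oracle returns any minimizer over $\X$.

\emph{The extra vertex stays hidden.} Consider a simulated run with the same gradients and the same internal randomness, in which every call $f$ is answered by $x_f$. Let $I=\{i_t:b_t=1\}$. Then $\E|I|\le n/64$, so $\Pr[|I|>n]\le1/64$.

Condition on the learner's randomness, on all $(b_t,i_t)$ and on $\omega_I$. This determines the simulated run, and the remaining signs are still independent and uniform. If $|I|\le n$, then by \eqref{eq:h0} a call can violate \eqref{eq:hidden} only if
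\[
\sum_{i\notin I}\theta_f[i]\,\omega_i>\sqrt d\,h_0(\theta_f)\ge\sqrt j\,\|\theta_f\|.
\]
By Hoeffding's inequality this has probability at most $e^{-j/2}$. So the real and simulated runs coincide except with probability $1/64+1/16=5/64$.

\emph{The regret.} In the simulated run, $\E\ip{\omega/\sqrt d}{x_t}\le\E\sqrt{|I|/d}\le1/8$. In the real run this expectation is therefore at most $1/8+2\cdot5/64=9/32$. Since $\ip{\omega/\sqrt d}{v}=1/2$,
\[
\E\reg_T\ge\tfrac7{32}Ta\rho\gtrsim\sigma T^{1/p}n^{1/q}.
\]
Some fixed $\omega$ attains at least this average. \qed

\section{More Details about Further Extensions}\label{app:tradeoff}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Put $\rho=6W/\sqrt j$.

\emph{Step 1: find a net.} Maximize $\ip{Z}{\cdot}$ over $\X$ for $n$ independent Gaussian vectors $Z$. Let $P\subseteq\X$ be the convex hull of the answers, with support function $h_P$.

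Fix a unit vector $u$ and write $Z=au+Z_\perp$ with $Z_\perp\perp u$. By Jensen's inequality, $\E[h(Z_\perp)+h(-Z_\perp)]\le2W$. So with probability $\gtrsim e^{-j}$, both $a\ge\sqrt j$ and $h(Z_\perp)+h(-Z_\perp)\le4W$. In that case, comparing the answer $x$ with a maximizer of $\ip{u}{\cdot}$ gives $\ip{u}{x}\ge h(u)-4W/\sqrt j$.

Take a $d^{-1/2}$-net of the sphere, of size at most $(3\sqrt d)^d$. For $n\asymp e^j(d\log(3d)+\log T)=e^{O(j)}$, every point of this net has such an answer with probability at least $1-1/T$. Both support functions are $1$-Lipschitz, so then $h\le h_P+\rho$ on the sphere. That is, $\X\subseteq P+\B^d(\rho)$. The failure event adds at most $2$ to the expected regret, so we condition on success.

By Sudakov's inequality, $P$ has a $\rho$-net $y_1,\dots,y_N\in P$ with $\log N\lesssim W^2/\rho^2\lesssim j$. Finding it needs no further calls. The sets $\X_i=\X\cap(y_i+\B^d(2\rho))$ cover $\X$.

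\emph{Step 2: clip locally.} Run $\PDA$ on each $\X_i$, centered at $y_i$, with $D=4\rho$ and $\kappa=j$. Feed all copies the common gradients $g_t$, and call their decisions $x_t^i$. One oracle call projects a point $z$ onto $\X_i$: minimize $\|x-z\|+2(\|x-y_i\|-2\rho)_+$ over $\X$. The total number of calls is $NT^2=e^{O(j)}$.

The proof of Theorem \ref{thm:clip} bounds the linearized regret for any admissible sequence $\nabla_t$. Here $k=\sqrt{2jd\log(2d)}\lesssim T$, so for $x\in\X_i$,
\begin{equation}\label{eq:local}
\E\sum_t\ip{\nabla_t}{x_t^i-x}\lesssim\rho\sqrt{Tk}\lesssim W\sqrt T\big(d\log(2d)/j\big)^{1/4}.
\end{equation}

\emph{Step 3: chain globally.} If $N=1$, we are done. Otherwise run $\CDA$ with $L=1$ on the vertex set $\calE=\{(y_i,\be_i)\}_{i\le N}\subset\R^d\times\R^N$, with gradients
\[
\big(g_t,\ (\ip{g_t}{x_t^i-y_i})_{i\le N}\big).
\]
If the second block of its decision is $\alpha_t$, play $x_t=\sum_i\alpha_t[i]\,x_t^i$. The regret of this lifted problem is $\max_i\sum_t\ip{\nabla_t}{x_t-x_t^i}$.

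Assumption \ref{ass} holds with $\G=\B^d(1)\times[-2\rho,2\rho]^N$ and $\nn(v,\alpha)=\bb(v,\alpha)=\|v\|+2\rho\|\alpha\|_1$. The lifted support function is at most $\|\theta\|+\max_i\theta'[i]$, so the sub-Gaussian maximal inequality gives
\[
\V_T\le\sqrt T+2\rho\sqrt{2T\log N}\lesssim W\sqrt T.
\]
To bound $\gamma_2$, use near-optimal Euclidean partitions of $\{y_i\}$ while $N_s<N$, and singletons afterwards. This gives $S\le\gamma_2(\calE,\nn)\lesssim W+\rho\sqrt{\log N}\lesssim W$. By \eqref{eq:gamma1} and $j\le\sqrt T$, we also have $B\le\gamma_1(\calE,\bb)\lesssim(1+\rho)j\lesssim W\sqrt T$.

Proposition \ref{prop} thus bounds the expected lifted regret by $O(W\sqrt T)$. Adding \eqref{eq:local} completes the proof.
\end{proof}

\end{document}
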